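# Short-Window Predictors Are Universal for Change Point Detection in Time-Evolving Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to locate a change in a time series is to train a predictor on a fixed number of lags and to scan its test error. We determine what this design can achieve for geometrically ergodic Markov data with an observable small set, without any parametric or smoothness assumption. Suppose that some estimator, of any form, locates the change to within $\delta$. Then a scan of the test error of a predictor with polylogarithmically many lags locates it to within $O(\delta)$, using $\delta\,\mathrm{polylog}\,\delta$ extra observations. For every $\theta>0$, $O(\log\delta)$ lags give error $\delta^{1+\theta}$. Order $\log\delta$ lags are also necessary, even for fully observed first-order chains. The scan therefore attains the minimax localization rate of every such model, including models whose dynamics cannot be estimated. The proof cuts trajectories at a small random rate and extrapolates in that rate.

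## 1. Introduction

Offline change point detection asks when the mechanism behind an observed sequence changed. Many algorithms are available, and minimax rates are known for a number of specific models [2, 3]. Each rate usually comes with an estimator designed for its model.

Learned predictors promise one method for all models. Examples include random forests [4], deep classifiers [5] and cross-fitted losses [6], as well as neural residual monitoring [7] and conditional score networks [8] for sequential data. Geng and Michailidis [1] train a feed-forward network on one stretch of a series and scan its test error on the next. For dependent inputs, their guarantee requires the signal to exceed four times the total noise variance, and its error bound is a power of the series length. They name recurrent architectures and the use of Markov structure as directions for further work.

Behind both directions lies one question: what is lost by using only the test error of a predictor that sees a few lags? If the transition kernels of a Markov chain are known, nothing is lost, because the log likelihood ratio is a sum of one-lag terms. Guarantees that assume accurate learning stay close to this case. However, a change can often be located with far too little data to learn either kernel. An estimator might then profit from arbitrarily long patterns.

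The closest converse results concern independent data. Classifier tests are minimax optimal for several specific classes [9]. Hybrid arguments turn distinguishers into predictors [10, 11], and multicalibration describes the distinguishability of product distributions [12]. These reductions replace observations one at a time, which destroys the law of a time series. For dependent data, windows of length of order $1/\varepsilon$ suffice to predict within $\varepsilon$ in relative entropy [13]. A change located to within $\delta$ may carry only $1/\delta$ information per step, so that bound would require windows of order $\delta$. We know of no earlier converse for learned scores on dependent data.

Our contributions are the following.

I. Any test between two regimes on a trajectory of length $m$ is matched, with asymptotically no loss, by a sum of learned scores on windows of length $\mathrm{polylog}\,m$ (Theorem 4.1).

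II. Any change point estimator is matched up to a constant factor by a test error scan with polylogarithmic windows. Logarithmic windows match it up to an arbitrarily small power (Theorem 4.2). Theorem 4.3 treats multiple changes.

III. Logarithmic windows are necessary even for first-order chains, and mixing alone does not suffice for these conclusions (Theorem 4.4).

Section 2 gives the model, Section 3 the algorithms and Section 4 the theorems. Section 5 lists examples and Section 6 concludes. Proofs are in Section 7, with two lemmas on independent samples in the Supplement.

## 2. Problem Formulation

Let $S_1,\dots,S_T$ be a Markov chain on a standard Borel space. We observe $Z_t\in\mathcal Z$, a fixed measurable function of $S_t$. For change points $0=\tau_0<\tau_1<\dots<\tau_N<\tau_{N+1}=T$,

$$S_1\sim\pi_0,\qquad S_t\mid S_{t-1}\sim K_j(S_{t-1},\cdot),\quad \tau_j<t\le\tau_{j+1}. \tag{1}$$

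The kernels $K_j$ and their stationary laws $\pi_j$ are unknown. When $N=1$ we write $\mathbb P_\tau$ for the law of the record. A *block* from regime $j$ is a stretch of the stationary chain with kernel $K_j$, and $P_j$ denotes expectation over such a block.

A *score* with window length $L$ is a function $\eta:\mathcal Z^L\to[-1,1]$. It predicts $-1$ for regime 0 and $+1$ for regime 1. Its *gain* is its improvement in squared test error over the zero predictor:

$$\mathrm{Gain}(\eta)=1-\max\{P_0(\eta+1)^2,\;P_1(\eta-1)^2\}.$$

Thus gain at least $\rho$ means

$$2P_1\eta\ge\rho+P_1\eta^2,\qquad -2P_0\eta\ge\rho+P_0\eta^2. \tag{2}$$

A *learner* is a possibly randomized map from two independent blocks of length $T_1$, one from each regime, to a score.

**Criterion function:** For successive test windows $W_1,W_2,\dots$, the test error of placing the change after window $k$ is

$$E(k)=\sum_{i\le k}(\eta(W_i)+1)^2+\sum_{i>k}(\eta(W_i)-1)^2=E(0)+4\sum_{i\le k}\eta(W_i).$$

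## 3. Detection Algorithm

**Notation and assumptions:** Fix $\lambda\in(0,1/2]$ and a known set $\mathcal C$ of states such that $Z_t$ determines whether $S_t\in\mathcal C$. Put $\nu_j=\pi_j(\cdot\mid\mathcal C)$ and $\beta(k)=\lambda^{-1}e^{-\lambda k}$.

**Assumption 3.1.** For all $j$, $\pi_j(\mathcal C)\ge\lambda$, and $K_j(s,\cdot)\ge\lambda\nu_j$ for every $s\in\mathcal C$.

This is a small set condition. It holds, for some $\lambda$, when the stationary density is bounded above on $\mathcal C$ and the transition density is bounded below on $\mathcal C\times\mathcal C$.

**Assumption 3.2.** Under each $K_j$, the return time $\sigma$ to $\mathcal C$ satisfies $\sup_{s\in\mathcal C}\mathbb E_se^{\lambda\sigma}\le1/\lambda$. Moreover, if $\mu$ is $\pi_j$ or the law of any $S_t$, then

$$\int\|K_j^k(s,\cdot)-\pi_j\|_{\rm TV}\,\mu(ds)\le\beta(k),\qquad k\ge1.$$

This is geometric ergodicity. With the Markov property it gives the following decoupling.

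**(D)** Take $r$ stretches, each inside one segment, and each either starting at time 1 or preceded by $g$ unused times of its segment. Their joint law is within $r\beta(g)$ in total variation of that of independent blocks.

### 3.1 Single change point

> **Algorithm 1.** Input: a learner with training length $T_1$ and window length $L$.
>
> 1. Train $\eta$ on the first $T_1$ and the last $T_1$ observations.
> 2. Put $t_i=T_1+2iL$. For $i\ge1$ with $t_i\le T-T_1-L$, let $W_i$ be the window of length $L$ ending at $t_i$.
> 3. Output $\hat\tau=t_{\hat k}$, where $\hat k\ge0$ minimizes $E(k)$.

### 3.2 Multiple change points

> **Algorithm 2.** Input: a learner and integers $g,u$. Put $T_2=u(L+g)+g$ and $T_3=T_2+g(T_1+g)$. Carry out steps 1–3 for each $t\in[T_3,T-T_3]$.
>
> 1. In each of $(t-T_3,t-T_2]$ and $(t+T_2,t+T_3]$, place $g$ stretches of length $T_1$, each after a gap of length $g$. Pair the left stretches with the right ones and train $g$ scores.
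> 2. Place $u$ windows $W_i^-$ in $(t-T_2,t]$ and $u$ windows $W_i^+$ in $(t,t+T_2]$, with gaps of length $g$ before and after each.
> 3. Flag $t$ if, for some score, the differences $D_i=\eta(W_i^+)-\eta(W_i^-)$ satisfy $\sum_iD_i>(10\log T\sum_iD_i^2)^{1/2}$.
> 4. Scan from the left. On reaching a flagged time, report it and skip the next $2T_2$ times.

### 3.3 Selection of the window sizes

Theorem 4.2 supplies the learner, the lengths $L$ and $T_1$, and a gain $\rho$. In Algorithm 2 we take $g=\lceil C\log T\rceil$ and $u=\lceil C\rho^{-1}\log T\rceil$, with $C=C(\lambda)$ large. The window length is set by the target accuracy and not by the order of the chain.

## 4. Theoretical Analysis

Assumptions 3.1 and 3.2 hold in Theorems 4.1–4.3. The procedures we construct use $\mathcal C$ and $\lambda$, but never the kernels.

A *test* is a $[0,1]$-valued function $F$ of data from a single regime. Its *advantage* $\mathrm{Adv}(F)$ is its mean under regime 1 minus its mean under regime 0. Let $\psi(y)=\min\{1,\max\{0,y\}\}$.

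**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Let $m\ge m_0(\lambda)$ and $\ell=\lceil\log m\rceil$. There are integers $L,n$ with*

$$\ell^3\le L\le\ell^{c_0},\qquad n(L+\ell^2)\le(1+o(1))m,$$

*such that every test $F$ on one block of length $m$ yields a procedure as follows. Given one training block of length $m\ell^{c_0}$ from each regime, it returns $\phi:\mathcal Z^L\to\mathbb R$ and $c\in\mathbb R$ for which, with probability $1-o(1)$,*

$$\mathrm{Adv}\Big(\psi\Big(\sum_{i=1}^n\phi(W_i)-c\Big)\Big)\ge\mathrm{Adv}(F)-o(1).$$

*The $W_i$ may be independent blocks, or windows of one stationary trajectory separated by gaps of length $\ell^2$. Each $o(1)$ is $O(\log\ell/\ell)$, uniformly in $F$ and the kernels.*

The test $F$ is arbitrary. It may be a recurrent network with unlimited memory, pretrained on any amount of data. Our main result applies this to localization.

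**Theorem 4.2.** *For $\alpha\in(0,1)$ there are $\alpha_0>0$ and $\delta_0$, depending only on $\alpha$ and $\lambda$, such that the following holds. Let $\delta_0\le\delta\le\Delta/4$ be integers, and let $A$ be any estimator on records of length $2\Delta$. From $A$ one can construct learners that satisfy (a) and (b) for every pair of kernels such that*

$$\mathbb P_\tau(|A-\tau|>\delta)\le\alpha_0\qquad\text{for }\tau=\Delta\pm2\delta. \tag{3}$$

*The error bounds hold for all $T$ and $\tau$ with $\min(\tau,T-\tau)\ge T_1+\delta$.*

*(a) One learner has $L\le(\log\delta)^{c_0+1}$ and $T_1\le\Delta+\delta(\log\delta)^{c_0+1}$. With probability at least $1-\alpha/2$, its score has gain at least $\rho=c\alpha L/\delta$. Algorithm 1 satisfies*

$$\mathbb P_\tau\big(|\hat\tau-\tau|>C\delta/\alpha^2\big)\le\alpha.$$

*Here $c$ and $C$ are absolute constants.*

*(b) For $\theta\in(0,1)$ and $\delta\ge\delta_0(\alpha,\lambda,\theta)$, another learner has $L\le C(\lambda,\theta)\log\delta$ and $T_1\le\Delta+\delta^{1+\theta}$. Algorithm 1 then satisfies $\mathbb P_\tau(|\hat\tau-\tau|>\delta^{1+\theta})\le\alpha$.*

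The same learner handles an unknown number of changes.

**Theorem 4.3.** *Let $\alpha=1/2$, and suppose that $A$ satisfies (3) for each pair $(K_{j-1},K_j)$. Run Algorithm 2 with the learner of Theorem 4.2(a). If every segment has length at least $C(T_1+\delta\log T)\log T$, where $C=C(\lambda)$, then*

$$\mathbb P\Big(\hat N=N,\ \max_j|\hat\tau_j-\tau_j|\le C\delta\log^2T\Big)\ge1-1/T.$$

Finally, neither the logarithmic window nor the small set condition can be removed.

**Theorem 4.4.** *(a) For each $k\ge2$ there is a family of pairs of fully observed, finite, first-order chains that satisfy both assumptions with $\lambda=1/2$ and have these properties.*

- *Let $\delta=C(\alpha)k4^k$. One estimator has error at most $\delta$ with probability at least $1-\alpha$ for every pair in the family, whenever $\min(\tau,T-\tau)\ge\delta$.*
- *For every $T_1$, every $\zeta>0$ and every learner with $L\le k$, some pair in the family has $\mathbb E(P_1\eta-P_0\eta)^2\le\zeta$.*

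*(b) For every $\alpha_0$ and $\delta$ there are two 1-dependent Gaussian regimes that satisfy Assumption 3.2 and admit an estimator satisfying (3), while every score has gain at most $C(\alpha_0)(L/\delta)^4$. Gain of order $L/\delta$ then requires $L$ of order $\delta$.*

### 4.1 Remarks

Apply Theorem 4.2(a) to a minimax estimator over any class of kernels satisfying the assumptions. Algorithm 1 then attains the minimax rate $\delta$, once the spacing is increased by $\delta\,\mathrm{polylog}\,\delta$. This increase is $o(\Delta)$ whenever $\delta\le\Delta/\mathrm{polylog}\,\Delta$. Conversely, an upper bound on the gain that can be learned from short windows is a lower bound on the error of every estimator.

Theorem 4.4(a) applies to any bounded function of a window, including the loss of a one-step forecast. A forecaster that uses the true number of lags can thus have essentially the same expected test error before and after a change, although the change can be located.

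Our learners use $A$ only by evaluating it. They are not gradient descent, and we make no claim about running time or network size. The exponent $c_0$ produced by the proof is large and has not been optimized.

## 5. Examples

**Regression with dependent inputs.** Let $Y_t=f_j(X_t)+\epsilon_t$ with independent, identically distributed noise, as in [1]. Suppose that the input chain satisfies the assumptions with a set $\mathcal C_X$. Then $(X_t,Y_t)$ satisfies them with $\mathcal C=\{X\in\mathcal C_X\}$ and the same $\lambda$. No condition on $f_j$, the noise level or the output dimension is needed.

**Vector autoregression.** Let $Y_t=f_j(Y_{t-1},\dots,Y_{t-q})+\epsilon_t$ with nondegenerate Gaussian noise, where $f_j$ is a stable linear map plus a bounded function. Treat each group of $q$ observations as one state, with changes occurring between groups, and let $\mathcal C$ be a large ball. The transition density is bounded above everywhere and below on $\mathcal C\times\mathcal C$, which gives Assumption 3.1. The standard drift criterion gives Assumption 3.2 [14]. Here $\lambda$ may deteriorate exponentially with the dimension.

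**Hidden Markov models.** If the hidden kernels satisfy $K_j(s,\cdot)\ge\lambda\pi_j$, take $\mathcal C$ to be the whole space. The emission laws are arbitrary.

## 6. Conclusion and Discussion

For the processes considered here, unlimited memory does not improve the rate of localization. A predictor on a short window, followed by a scan of its test error, already achieves it. Up to an arbitrarily small power in the error, the required window has order $\log\delta$, and it may greatly exceed the order of the chain.

Two questions remain open. We do not know whether $O(\log\delta)$ lags suffice for a constant factor, or whether the reduction can be carried out in polynomial time.

## 7. Proof

We identify a randomized test with its average over its coins. Two elementary facts are used repeatedly.

**(C)** Suppose the means of a statistic $\Sigma$ under the two regimes differ by $D\ge4$, and its two variances sum to at most $v$. By Chebyshev's inequality, $\psi(\pm\Sigma-c)$ has advantage at least $1-16v/D^2$ for a suitable sign and $c$.

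**(S)** Given $r$ statistics, take $\ell^3$ fresh runs of each under both regimes. The Dvoretzky–Kiefer–Wolfowitz inequality estimates the advantages of all tests $\psi(\pm\Sigma-c)$ to within $1/(2\ell)$, except with probability $4re^{-\ell/8}$. Hence we can select a test within $1/\ell$ of the best.

### 7.1 Spliced chains

Let $P_{j,p}$ be the law of $b$ states of the following chain. It starts from $\pi_j$ and moves by $K_j$, except that from a state in $\mathcal C$ it is *cut* with probability $p$ and draws its next state from $\nu_j$. Thus $P_{j,0}$ is the law of a block. The stretches between cuts are called *pieces*.

This construction resembles Nummelin splitting [15] and the stationary bootstrap [16]. The idea of adding noise and extrapolating back to zero noise appears in [17].

**Lemma 7.1.** *There are $x_0,\ell_0,C$, depending only on $\lambda$, such that the following holds. Let $\ell\ge\ell_0$, $b\le e^\ell$ and $x=b/\ell\ge x_0$. Put*

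$$p_0=x^{-2/3},\quad p_1=x^{-3/5},\quad B=\exp(3\ell x^{-1/30}),\quad\kappa=e^{-10\ell}.$$

*Let $\mathcal P$ consist of $4\ell^2+1$ equally spaced points from $p_0$ to $p_1$.*

*(i) For $p\le p_1$, $B^{-1}\le dP_{j,p}/dP_{j,0}\le B$ outside a set that has probability at most $\kappa$ under both laws.*

*(ii) For $|\phi|\le1$, put $\Psi(p)=P_{1,p}\phi-P_{0,p}\phi$ and $\Psi^*=\max_{p\in\mathcal P}|\Psi(p)|+\kappa$. Then*

$$|\Psi(0)|\le2B\Psi^*,\qquad|\Psi(p_0)-\Psi(0)|\le4\ell^2x^{-1/15}B\Psi^*+\kappa.$$

*(iii) For $p\in[p_0,p_1]$, a randomized map that does not depend on the kernel turns $k$ independent blocks of length $b'$ from regime $j$ into observations from $P_{j,p}$, up to total variation $\kappa$. One may take*

$$b'=\lceil C\ell x^{2/3}\rceil,\qquad k=b\ell^2. \tag{4}$$

*If $b\ge\ell^{100}$, one may instead take*

$$b'=\lceil b^{3/4}\rceil,\qquad k=\lfloor(1+1/\ell)b/b'\rfloor. \tag{5}$$

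*Proof.* Fix $j$ and let $r(s,\cdot)=d\nu_j/dK_j(s,\cdot)\le1/\lambda$ for $s\in\mathcal C$. Under $P_{j,0}$, the variables

$$\xi_t=\mathbf 1_{\mathcal C}(S_t)\,\big(r(S_t,S_{t+1})-1\big)$$

are martingale differences. Their absolute values and conditional variances are at most $1/\lambda$. The likelihood ratio in (i) is $\Lambda_p=\prod_{t<b}(1+p\xi_t)$. For complex $z$, successive conditioning gives

$$P_{j,0}|\Lambda_z|^2\le(1+|z|^2/\lambda)^b\le e^{\ell/\lambda}\qquad\text{when }|z|\le x^{-1/2}. \tag{6}$$

(i) By Azuma's inequality, $|\sum_t\xi_t|\le C\sqrt{b\ell}$ outside a set of $P_{j,0}$-probability at most $\kappa^2e^{-\ell/\lambda}$. By (6) and Cauchy–Schwarz, this set has $P_{j,p}$-probability at most $\kappa$. Outside it, for $x_0$ large,

$$|\log\Lambda_p|\le Cp_1\sqrt{b\ell}+p_1^2b/\lambda^2\le C'\ell x^{-1/10}\le\log B.$$

(ii) The function $\Psi$ is a polynomial. By (6) it is bounded by $2e^{\ell/(2\lambda)}$ on the disc $|z|\le x^{-1/2}$. Let $q$ be its Taylor polynomial of degree $\ell$ at zero. Cauchy's estimates give, for $x_0$ large,

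$$\max_{[0,p_1]}|\Psi-q|\le2e^{\ell/(2\lambda)}\sum_{i>\ell}x^{-i/10}\le\kappa.$$

We use two classical inequalities for polynomials of degree at most $\ell$ [18]. Markov's inequality states that $\max_I|q'|\le2\ell^2|I|^{-1}\max_I|q|$ on any interval $I$. It implies $\max_{[p_0,p_1]}|q|\le2\max_{\mathcal P}|q|\le2\Psi^*$. Chebyshev's growth bound, with $y=\sqrt{p_0/p_1}=x^{-1/30}\le1/2$, gives

$$\max_{[0,p_1]}|q|\le\Big(\frac{1+y}{1-y}\Big)^\ell\max_{[p_0,p_1]}|q|\le2B\Psi^*.$$

The first claim follows since $q(0)=\Psi(0)$. Markov's inequality on $[0,p_1]$ gives the second.

(iii) We first bound the piece lengths. A piece contains more than $v=\lceil20\ell/p_0\rceil$ visits to $\mathcal C$ with probability at most $e^{-20\ell}$. By Assumption 3.2, $v$ returns take more than $C_1v$ steps with probability at most $\lambda^{-v}e^{-\lambda C_1v}\le e^{-v}$, for $C_1$ large. For the first piece, Kac's formula gives

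$$\mathbb P_{\pi_j}(\sigma=i)=\int_{\mathcal C}\mathbb P_s(\sigma\ge i)\,\pi_j(ds)\le\lambda^{-1}e^{-\lambda i}.$$

Hence the first $b$ pieces all have length at most $U=\lceil C\ell x^{2/3}\rceil$, except with probability $\kappa/4$.

The map copies observations from the first block, tossing a $p$-coin at each visit to $\mathcal C$. After a cut it *jumps* repeatedly until it lands in $\mathcal C$, and resumes copying there. It stops after copying $b$ observations. If each jump lands on a fresh draw from $\pi_j$ and the input never runs out, the output has law $P_{j,p}$. In that ideal process, no cut needs more than $\ell^2$ jumps, except with probability $b(1-\lambda)^{\ell^2}\le\kappa/4$.

For (4), every jump goes to the start of a new block. This proves the claim.

For (5), a jump advances $\ell^2$ steps if at least $\ell^2+U$ observations remain in the current block. Otherwise it goes to the start of the next block. Each input position is the origin of at most one jump. By the strong Markov property and Assumption 3.2, the total variation error from the ideal process is therefore at most $kb'\beta(\ell^2)\le\kappa/4$.

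There are at most $2bp_1$ cuts, except with probability $e^{-bp_1/3}\le\kappa/4$. The number of wasted observations is then at most

$$2bp_1\ell^4+k(\ell^2+U)\le b/(2\ell),$$

where we used $b\ge\ell^{100}$. Since $kb'\ge b+b/(2\ell)$, the input suffices. ∎

Part (ii) is the essential step. Cutting may change the mean of a score by much more than the difference between the regimes. But either it changes the two means almost equally, or some cutting rate separates the regimes even better.

### 7.2 Proof of Theorem 4.1

Put $V=\ell^{20}$. We maintain a test on $n$ independent blocks of length $b$, starting from $F$ with $(n,b)=(1,m)$. While $b>\ell^{751}$, we carry out the stage below on fresh training blocks. It replaces $(n,b)$ by $(nk,b')$ from (5), and loses $O(1/\ell)$ in advantage, except with probability $O(1/\ell)$.

Throughout, $nb\le2m$. After the first stage, $n\ge m^{1/4}/2\ge V$.

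**Step 1: make the test additive.** Let $a$ be the current advantage. Lemma S.2 gives $\phi$ and $c$ with

$$|\phi|\le V,\qquad P_0\phi^2+P_1\phi^2\le V/n,\qquad\mathrm{Adv}\Big(\psi\Big(\sum_{i\le n}\phi(W_i)-c\Big)\Big)\ge a-9/\ell. \tag{7}$$

When $n=1$, take $\phi=F$ and $c=0$.

**Step 2: pass to spliced blocks.** We have $x^{-1/30}\le V^{-1}\ell^{-5}$, so $B-1\le6V^{-1}\ell^{-4}$. Define $\Psi$ from $\phi$, and apply Lemma 7.1 to $\phi/V$. There are two cases.

*Case 1: $|\Psi(p)|\ge V\ell/n$ for some $p\in\mathcal P$.* By part (i), $P_{0,p}\phi^2+P_{1,p}\phi^2\le3V/n$. The sum of $\phi$ over $n$ independent spliced blocks has mean difference at least $V\ell$, and its variances sum to at most $3V$. By (C), it yields advantage at least $1-1/\ell$.

*Case 2: there is no such $p$.* Part (ii) gives

$$n|\Psi(p_0)-\Psi(0)|\le16V\ell^3x^{-1/15}+nV\kappa\le1/\ell. \tag{8}$$

Couple $W\sim P_{j,0}$ and $W'\sim P_{j,p_0}$ maximally. By part (i),

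$$\mathbb E(\phi(W')-\phi(W))^2\le2\int\phi^2\,d|P_{j,p_0}-P_{j,0}|\le2(B-1)\frac Vn+4V^2\kappa\le\frac1{\ell^2n}.$$

For $n$ independent coupled pairs, $\sum_i\phi(W_i')-\sum_i\phi(W_i)$ thus has standard deviation at most $1/\ell$. Its mean is $m_j=n(P_{j,p_0}-P_{j,0})\phi$, and (8) says that $|m_1-m_0|\le1/\ell$. Since $\psi$ is 1-Lipschitz, the test $\psi(\sum_i\phi(W_i')-c-m_0)$ has advantage at least $a-12/\ell$.

**Step 3: shorten the blocks.** Lemma 7.1(iii) simulates the $n$ spliced blocks from $nk$ blocks of length $b'$, at a cost of at most $2n\kappa$ in advantage. Use (S) to select $p\in\mathcal P$, the sign and the threshold. The new test has advantage at least $a-14/\ell$.

There are $O(\log\ell)$ stages, and each multiplies $nb$ by at most $1+1/\ell$. The final block length $L$ lies in $[\ell^3,\ell^{751}]$. One more application of Lemma S.2 gives the required additive test.

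In total we use $m\ell^{O(1)}$ training observations. By (D), the training blocks can be cut from one trajectory per regime with gaps of length $\ell^2$, at negligible cost. The same holds for the test windows. ∎

### 7.3 Proof of Theorem 4.2

We first show that gain implies localization.

**Lemma 7.2.** *Suppose that a learner returns gain at least $\rho$ with probability at least $1-\alpha'$, and that $\min(\tau,T-\tau)>T_1+L$. Then, for every integer $r\ge1$, Algorithm 1 satisfies*

$$\mathbb P_\tau\big(|\hat\tau-\tau|>2L(r+2)\big)\le\alpha'+\frac{64}{r\rho}+\frac{C\beta(L)}\rho.$$

*Proof.* Up to total variation $2\beta(L)$, the training stretches are independent blocks, independent of the test windows. So fix $\eta$ with gain at least $\rho$. Let $k^*$ be the last index with $t_{k^*}\le\tau$.

If $\hat k>k^*+r+1$, then $\sum_{i=k^*+2}^{\hat k}\eta(W_i)\le0$. These windows start more than $L$ steps after $\tau$. At a cost of $\beta(L)$, we may take them from a stationary chain of regime 1. By (2), the terms have mean $d\ge\rho/2$ and second moment at most $2d$.

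Write $\eta(W_i)-d=M_i+R_i$, where $R_i=\mathbb E[\eta(W_i)\mid S_{t_{i-1}}]-d$. The $M_i$ are martingale differences with variance at most $2d$. The $R_i$ are stationary, with $\mathbb E|R_i|\le2\beta(L)$. Number the terms from 1. The Hájek–Rényi–Chow inequality and the maximal ergodic inequality give

$$\mathbb P\Big(\sup_{k\ge r}\frac1k\Big|\sum_{i\le k}M_i\Big|\ge\frac d2\Big)\le\frac{16}{rd},\qquad\mathbb P\Big(\sup_k\frac1k\sum_{i\le k}|R_i|\ge\frac d2\Big)\le\frac{4\beta(L)}d.$$

This bounds the probability that $\hat k>k^*+r+1$. The event $\hat k<k^*-r$ is treated in the same way in reversed time, since the $\beta$-mixing coefficients of a stationary chain are unchanged by reversal. ∎

**From the estimator to a test.** Put $m=5\delta$ and $\ell=\lceil\log m\rceil$, and fix a large constant $r$. To *trim* a block to a given length, consider the $r$ stretches of that length starting at $1,1+\ell^2,\dots,1+(r-1)\ell^2$. Keep the first one whose two endpoints lie in $\mathcal C$. For target lengths at least $\delta$, (D) shows that trimming fails with probability at most $(1-\lambda^2)^r+o(1)$.

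Take training blocks of length $\Delta$ from regimes 0 and 1, and trim them to stretches $U_0,U_1$ of length $\Delta-2\delta$. Given a test block of length $m$, trim it to a stretch $W$ of length $4\delta$. Set $F=1$ if all three trimmings succeed and $A(U_0,W,U_1)<\Delta$. Otherwise set $F=0$.

Fix the three offsets, and restrict to the event that all endpoints lie in $\mathcal C$. At each of the two joints, Assumption 3.1 gives

$$\pi_j(\cdot\cap\mathcal C)\le\nu_j\le\lambda^{-1}K_j(s,\cdot).$$

The restricted law of $(U_0,W,U_1)$ is therefore at most $\lambda^{-2}\mathbb P_\tau$. Here $\tau=\Delta+2\delta$ if $W$ comes from regime 0, and $\tau=\Delta-2\delta$ otherwise. Summing over the offsets and using (3),

$$\mathbb E[1-\mathrm{Adv}(F)]\le2r^3\lambda^{-2}\alpha_0+3(1-\lambda^2)^r+o(1).$$

Choose $r$, then $\alpha_0$, then $\delta_0$, so that the right side is at most $\alpha/32$. Then $\mathrm{Adv}(F)\ge3/4$ with probability at least $1-\alpha/8$.

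**Part (a).** On further training data, Theorem 4.1 gives a test of advantage at least $1/2$ on $n\le6\delta/L$ independent blocks of length $L$. Lemma S.1(b), with failure probability $\alpha/4$, gives a score of gain at least $\rho=c\alpha L/\delta$.

The total failure probability is at most $3\alpha/8+o(1)\le\alpha/2$, and the training length is as stated. Apply Lemma 7.2 with $r=\lceil256/(\alpha\rho)\rceil$. Its last term is $o(1)$ because $L\ge\ell^3$.

**Part (b).** We shorten the window of the score from part (a). Let $x_1=x_1(\lambda,\theta)$ be large. Suppose that $\eta$ has window length $b=x\ell\le\ell^{c_0}$ with $x\ge x_1$, and gain at least $\rho\ge\delta^{-2}$.

By (2), $d=P_1\eta-P_0\eta\ge\rho$ and $P_0\eta^2+P_1\eta^2\le2d$. Since $B\le\delta$, Lemma 7.1 gives some $p\in\mathcal P$ with

$$|P_{1,p}\eta-P_{0,p}\eta|\ge\frac d{3B},\qquad P_{0,p}\eta^2+P_{1,p}\eta^2\le3Bd.$$

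By (C), summing $\eta$ over $n=\lceil CB^3/\rho\rceil$ spliced blocks gives advantage at least $3/4$. Simulate these blocks by (4) and select a test by (S). The result has advantage at least $1/2$ on $nb\ell^2$ blocks of length $b'\le\ell x^{3/4}$.

Lemma S.1(b), with failure probability $1/\ell$, now gives a score with window length $b'$ and gain at least

$$\rho'=\rho B^{-3}\ell^{-C}.$$

This stage uses $\ell^{O(1)}/\rho'$ training observations.

Repeat until $x<x_1$, which takes $O(\log\log\ell)$ stages. Each stage replaces $x$ by at most $x^{3/4}$, so the values of $x^{-1/30}$ sum to at most $2x_1^{-1/30}$. The gain therefore stays above

$$\delta^{-1-o(1)}\exp(-18\ell x_1^{-1/30})\ge\delta^{-1-\theta/2}.$$

The additional failure probability is $o(1)$, and $T_1\le\Delta+\delta^{1+\theta}$. Pad the window to length $L=\lceil\max(x_1,10/\lambda)\ell\rceil$, so that $\beta(L)/\rho=o(1)$. Lemma 7.2 completes the proof. ∎

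### 7.4 Proof of Theorem 4.3

By the choice of $g$, all decoupling errors together are $O(T^{-2})$.

Suppose that $(t-T_2,t+T_2]$ lies in one segment. After decoupling, the test windows are independent blocks of one regime, independent of the data outside this interval. Given a score, the $D_i$ are independent and symmetric. Hoeffding's inequality, applied conditionally on the $|D_i|$, bounds the probability of a flag by $T^{-5}$ per score. So, except with probability $O(T^{-2})$, every flag is at distance less than $T_2$ from a change point.

Now let $t=\tau_j$. The spacing condition ensures that segments have length at least $4T_3$. All stretches and windows used at $t$ therefore decouple into blocks of the two adjacent regimes. Except with probability $4^{-g}$, one of the scores has gain at least $\rho$.

For that score, (2) gives $d=\mathbb ED_i\ge\rho$ and $\mathbb ED_i^2\le4d$. Bernstein's inequality gives $\sum_iD_i\ge ud/2$ and $\sum_iD_i^2\le8ud$, except with probability $2e^{-cud}$. Since $ud>320\log T$, the time $\tau_j$ is flagged.

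Step 4 then reports exactly one time within $T_2$ of each change point. Finally, $T_2\le C\delta\log^2T$, and a union bound gives the stated probability. ∎

### 7.5 Proof of Theorem 4.4

**Part (a).** Consider a register $(r_1,\dots,r_k)\in\{\pm1\}^k$. With probability $1/2$ it is redrawn uniformly. Otherwise, in regime $j$, it moves to $(r_2,\dots,r_k,(2j-1)r_1)$.

Let $h:\{1,\dots,2^{k-1}M\}\to\{\pm1\}^{k-1}$ have all fibres of size $M$. We observe $Z_t=(y_t,u_t)$, where $y_t=r_1$ and $u_t$ is drawn uniformly from $h^{-1}(r_2,\dots,r_k)$. The family consists of all choices of $M$ and $h$.

Since $Z_t$ determines the register, it is a first-order chain. Its stationary law is uniform and $K_j\ge\pi_j/2$. Both assumptions hold with $\mathcal C$ the whole space.

We have $P_j(y_ty_{t+k})=(2j-1)2^{-k}$. So the fixed score $2^{-k}y_ty_{t+k}$ has gain $4^{-k}$. Lemma 7.2, with $T_1=0$ and the window padded to length $C(\alpha)k$, gives the first claim.

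For the second claim, note that any $k$ consecutive bits $y_t$ are independent and uniform in both regimes. Draw $h$ uniformly. Given $h$, take the training data and four further independent blocks of length $L$: $W_0,W_0'$ from regime 0 and $W_1,W_1'$ from regime 1. Then

$$\mathbb E(P_1\eta-P_0\eta)^2=\mathbb E\big[(\eta(W_1)-\eta(W_0))(\eta(W_1')-\eta(W_0'))\big].$$

There are $s=2T_1+4L$ labels $u_t$ in all. Given the registers, they are distinct except with probability at most $s^2/M$. Given also that they are distinct, they form a uniform tuple of distinct labels, by symmetry in $h$.

Up to total variation $s^2/M$, the joint law is therefore invariant under exchanging $W_0$ and $W_1$. This exchange reverses the sign of the product, so the expectation is at most $8s^2/M$. Take $M$ large, and fix an $h$ for which the conditional expectation is at most this average.

**Part (b).** Let $Z_t=e_t-e_{t-1}+j\,(D/\delta)\,e_t'$ in regime $j\in\{0,1\}$, where all $e_t,e_t'$ are independent standard normal variables. The chain $S_t=(e_t,Z_t)$ has $K_j^2=\pi_j$. So Assumption 3.2 holds with $\mathcal C$ the whole space.

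In regime 0, a block of length $L$ has covariance eigenvalues

$$\omega_i=4\sin^2\frac{\pi i}{2(L+1)}\ge\frac{i^2}{L^2},\qquad 1\le i\le L.$$

Regime 1 adds $D^2/\delta^2$ to each. Project the middle $4\delta$ observations of the record on the lowest eigenvector. The variance is at most $1/\delta^2$ if $\tau=\Delta+2\delta$, and at least $D^2/\delta^2$ if $\tau=\Delta-2\delta$. For $D=D(\alpha_0)$ large, thresholding its absolute value gives (3).

Let $\varrho_0,\varrho_1$ be the block densities. Averaging the two test errors and optimizing $\eta$ pointwise gives

$$\mathrm{Gain}(\eta)\le\int\frac{(\varrho_1-\varrho_0)^2}{2(\varrho_0+\varrho_1)}\le\mathrm{KL}(\varrho_1\|\varrho_0)\le\frac14\sum_{i\le L}\Big(\frac{D^2}{\delta^2\omega_i}\Big)^2\le\Big(\frac{DL}\delta\Big)^4.\qquad∎$$

## Supplement: Lemmas for Independent Samples

Let $P,Q$ be arbitrary laws, playing the roles of regimes 0 and 1. Let $F$ be a test on $n$ independent observations, with advantage $a=Q^nF-P^nF$. All constants here are absolute.

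The first lemma is a hybrid argument [10] based on Owen's formula for the Shapley value [19]. The second uses boosting to build a simulator, in the manner of [20, 12]. We give proofs because we need sample sizes nearly linear in $n$.

**Lemma S.1.** *(a) From $M\ge2n$ samples of each law one can construct a $[0,1]$-valued function $v$ of one observation with*

$$\mathbb E\big(n(Qv-Pv)-a\big)^2\le6n/M,\qquad\mathbb E[\mathrm{Var}_Pv+\mathrm{Var}_Qv]\le3/n.$$

*(b) If $a\ge1/2$, then $Cn/\alpha^2$ samples of each law give a score of gain at least $c\alpha/n$, with probability at least $1-\alpha$.*

*Proof.* (a) Take pairs $w_i=(y_i,y_i')\sim P\otimes Q$ for $i\le n$. For $I\subset[n]$, let $F(I)$ be the value of $F$ using $y_i'$ for $i\in I$ and $y_i$ otherwise. Let $I$ contain each index independently with probability $u$, and put

$$D_i(u)=\mathbb E_I[F(I\cup\{i\})-F(I\setminus\{i\})],\qquad\chi_i=\int_0^1D_i(u)\,du.$$

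Differentiation gives $\frac d{du}\mathbb E_IF(I)=\sum_iD_i(u)$. Bessel's inequality gives $u(1-u)\sum_iD_i(u)^2\le1/4$. Integrating, with Minkowski's inequality for the second bound,

$$\sum_i\chi_i=F([n])-F(\emptyset),\qquad\sum_i\chi_i^2\le\pi^2/4. \tag{9}$$

Define $v(z)$ as the average of $F(I)$ with its $i$th argument replaced by $z$. The average is over uniform $i$ and $u$, over $I$, and over all ordered choices of $n$ distinct pairs from the $M$ training pairs.

For a fresh pair $(y,y')$, the difference $v(y')-v(y)$ is the average of $\chi_i$ with $w_i$ replaced by $(y,y')$. Jensen's inequality and (9) bound its second moment by $\pi^2/(4n)$. This proves the second bound.

Next, $n(Qv-Pv)$ is the U-statistic with kernel $H=\sum_i\mathbb E_{w_i}\chi_i$, and its mean is $a$. Let a subscript $J\subset[n]$ denote a component of the Hoeffding decomposition. Then

$$H_J=\Big(\sum_i\chi_i\Big)_J-\sum_{i\in J}(\chi_i)_J.$$

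Forming the U-statistic multiplies the variance of the part of order $k$ by at most $\binom nk/\binom Mk\le(n/M)^k$. Since $k(n/M)^k\le n/M$, its variance is at most

$$\sum_{J\ne\emptyset}\Big(\frac nM\Big)^{|J|}\mathbb EH_J^2\le\frac{2n}M\Big(\mathrm{Var}\sum_i\chi_i+\sum_i\mathbb E\chi_i^2\Big)\le\frac{2n}M\Big(\frac12+\frac{\pi^2}4\Big)\le\frac{6n}M.$$

(b) With probability at least $1-2\alpha/3$, we have $Qv-Pv\in[1/(4n),2/n]$ and $\mathrm{Var}_Pv+\mathrm{Var}_Qv\le9/(\alpha n)$. Fresh samples give an estimate $\hat v$ of $(Pv+Qv)/2$ within $1/(16n)$, except with probability $\alpha/3$. The score $\gamma(v-\hat v)$ then has gain at least $\gamma/(8n)-13\gamma^2/(\alpha n)$. Take $\gamma=\alpha/208$. ∎

**Lemma S.2.** *Let $\ell$ be a large integer, $V=\ell^{20}$ and $n\ge V$. From $Vn$ samples of each law one can construct $\phi$ and $c$ that satisfy (7) with probability at least $1-1/\ell$.*

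*Proof.* Put $\mu=(P+Q)/2$, and write $Q=(1+\eta^*)\mu$ and $P=(1-\eta^*)\mu$. We run $R=\ell^6$ rounds of gradient ascent, starting from $f_0=0$, on

$$\Phi(f)=\mu[\eta^*f-\log\cosh f].$$

**One round.** Let $f=f_k$, $\eta=\eta_k=\tanh f$ and $\bar\eta=\mu\eta$. Define

$$\tilde Q=\frac{1+\eta}{1+\bar\eta}\,\mu,\qquad\tilde P=\frac{1-\eta}{1-\bar\eta}\,\mu.$$

We can sample these laws by rejection. For now, allow unlimited proposals.

The log likelihood ratio of $\tilde Q^n$ to $\tilde P^n$ is $\Gamma=2\sum_if(W_i)-\text{const}$. The test $\psi(\ell\Gamma)$ differs from the optimal test only where $0<\Gamma<1/\ell$, so its advantage for this pair is within $1/\ell$ of optimal. By (S), we find $F'=\psi(2\ell\sum_if(W_i)-c)$ within $2/\ell$ of optimal.

Call the round *good* if $F'$ has advantage at least $a-8/\ell$ for the true pair $(P,Q)$. Otherwise, $H=(1+F-F')/2$ satisfies

$$(Q^n-\tilde Q^n)H-(P^n-\tilde P^n)H\ge3/\ell. \tag{10}$$

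In either case, apply Lemma S.1(a) to $H$ with $M=\ell^{10}n$, for the pairs $(\tilde Q,Q)$ and $(\tilde P,P)$. Centre the two resulting functions by their empirical means on $M$ fresh samples of $\tilde Q$ and $\tilde P$ respectively, and call them $v^+$ and $v^-$. Set $v=v^++v^-$ and $f_{k+1}=f+\ell^{-3}v$. Note that $|v|\le2$.

We have

$$\mu[(\eta^*-\eta)v]=(Q-\tilde Q)v^+-(P-\tilde P)v^--\bar\eta(\tilde Qv^++\tilde Pv^-).$$

By Lemma S.1(a), $n$ times this quantity differs from the left side of (10) by an error with second moment $O(n/M)$. Except with probability $O(\ell^{-2})$, every round that is not good therefore has $\mu[(\eta^*-\eta)v]\ge2/(\ell n)$.

Put $w_k=\mu[(1-\eta^2)v^2]$. The measure $(1-\eta^2)\mu$ is at most $4\tilde Q$ and at most $4\tilde P$, so $\mathbb Ew_k\le C/n$. By Markov's inequality, $\sum_kw_k\le CR\ell/n$ except with probability $1/(2\ell)$.

The function $1-\tanh^2$ changes by a bounded factor under a bounded shift. Taylor's formula therefore gives

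$$\Phi(f_{k+1})\ge\Phi(f_k)+\ell^{-3}\mu[(\eta^*-\eta)v]-C\ell^{-6}w_k,\qquad\mu(\eta_{k+1}-\eta_k)^2\le C\ell^{-6}w_k. \tag{11}$$

**Size of the iterates.** By (11) and Cauchy–Schwarz, $\mu\eta_k^2\le\ell^8/n$ for all $k\le R$. Also $|f_k|\le2\ell^3$ and $|f_k|\le(1+|f_k|)|\eta_k|$. Hence each of the functions $2\ell f_k$ and $\eta_R$ satisfies the first two bounds in (7).

Moreover $|\bar\eta|\le1/2$, so proposals are accepted with probability at least $1/4$. Except with exponentially small probability, all rounds together use $O(RM)\le Vn/2$ samples. We abort if they need more.

**Conclusion.** If some round is good, its function $2\ell f_k$ gives advantage at least $a-8/\ell$. Otherwise (11) gives

$$\Phi(f_R)\ge(2\ell^2-C\ell)/n\ge\ell^2/n.$$

Write $\eta=\eta_R$ and $d=Q\eta-P\eta$. Since $\log(1+y)\le y-y^2/4$ on $(-1,1]$,

$$\Phi(f_R)=\tfrac12\big[Q\log(1+\eta)+P\log(1-\eta)\big]\le\tfrac12d-\tfrac14\mu\eta^2.$$

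Thus $nd\ge2\ell^2$ and $P\eta^2+Q\eta^2\le4d$. By (C), the sum of $\eta$ over $n$ observations gives advantage at least $1-32/\ell^2$.

In both cases, one of the $R+1$ candidates gives advantage at least $a-8/\ell$. Selecting among them by (S) proves (7). ∎
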